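\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf Population Monotonic Games\\ without Efficient Moulin Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every submodular cost game admits a population monotonic allocation scheme (PMAS), and every PMAS of a monotonic game yields a group-strategyproof Moulin mechanism. Roughgarden and Sundararajan asked whether the existence of such a scheme with good budget balance guarantees a Moulin mechanism with a good approximation of the social cost. We show that it does not. For arbitrarily large $n$, we construct a monotonic $n$-player game with an exact PMAS that is a factor $\Omega(n^{1/5}/\log^4 n)$ away from every monotonic submodular game. In this game every deterministic Moulin mechanism has approximation ratio $\Omega(n^{1/10}/\log^2 n)$, and $\Omega(n^{1/5}/\log^2 n)$ under constant budget balance. Polynomial lower bounds also hold for set cover games with an integral scheme that recovers a third of the cost. Vertex cover games behave differently. For fixed $\beta\ge 48$, among unweighted $n$-vertex graphs with a $\beta$-budget-balanced scheme, the largest distance from submodularity is $\Theta(\log\log n)$.
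\end{abstract}

\section{Introduction}

When several users share a service, its cost has to be divided among them, and the division has to be revised whenever the set of users changes. Sprumont \cite{Spru90} proposed that nobody should pay more because somebody else has arrived. A rule that divides the cost of every coalition in this way is a population monotonic allocation scheme (PMAS), also called a cross-monotonic cost-sharing scheme. If the rule never overcharges and recovers at least a $1/\beta$ fraction of the cost, we call it a $\beta$-PMAS.

A principal reason for seeking such schemes is a theorem of Moulin \cite{Moul99,MoulShen01}, which turns each of them into a group-strategyproof mechanism for deciding who is served. The efficiency of this mechanism is measured by its approximation of the social cost, which is the cost of service plus the values of the excluded players \cite{RougSund09}. Monotonic submodular games are the model case. They always admit a PMAS \cite{Spru90}, and the Shapley value gives a logarithmic approximation \cite{MoulShen01,RougSund09}.

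Many games with a PMAS or a $\beta$-PMAS are not submodular. Xiao, Fang and Du \cite{XiaoFang20} proved that a vertex cover game admits a PMAS exactly when each component of the graph is a tree of diameter at most $3$, which enlarges the submodular class found by Okamoto \cite{Okam03}. Hamers et al.\ \cite{HameMiqu14} gave a corresponding characterization for coloring games. Facility location, Steiner tree, Steiner forest and single-sink rent-or-buy games admit $O(1)$-PMAS-es, and all of them were shown to have Moulin mechanisms with ratio $O(\log^2 k)$, where $k$ is the number of players served in an optimal outcome \cite{ChawRoug06,RougSund06,RougSund09}. Polynomial lower bounds on the ratio are known for general vertex cover and set cover games, but they come from the absence of any $\beta$-PMAS with small $\beta$ \cite{ImmoMahd08}.

These results suggest that a population monotonic game may always behave roughly like a submodular one. Roughgarden and Sundararajan \cite[Section 1, question (1)]{RougSund06} asked whether a scheme with good budget balance is sufficient for an approximately efficient Moulin mechanism. To our knowledge, the strongest obstruction known for games with an $O(1)$-PMAS is their $\Omega(\log^2k)$ bound for Steiner tree games under constant budget balance.

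We show that the obstruction can be polynomial, even for games with an exact PMAS. For every large $k$, Theorem \ref{thm:exact} gives a monotonic game with $\Theta(k^5)$ players that admits a PMAS and is a factor $\Omega(k/\log^4k)$ away from every monotonic submodular game. Every deterministic Moulin mechanism for this game has ratio $\Omega(\sqrt k/\log^2k)$, whatever its budget balance. If the mechanism comes from a $\beta$-PMAS with $\beta\le\sqrt k$, then its ratio is $\Omega(k/(\beta\log^2k))$, already when only $k$ players value the service. On such inputs the last bound is tight up to the factor $\log^2k$, since dividing an arbitrary PMAS by $\beta$ gives ratio at most $\beta+k/\beta$.

We then turn to covering games. Theorem \ref{thm:setcover} gives weighted set cover games with $k^4$ players and an integral $3$-PMAS in which every $\beta$-PMAS has ratio at least $k/\beta-O(\log k)$. For unweighted vertex cover games, on the other hand, the close relation between population monotonicity and submodularity seen in \cite{Okam03,XiaoFang20} persists under approximation. Theorem \ref{thm:vertexcover} shows that, for fixed $\beta$, a game on $n$ vertices with a $\beta$-PMAS is within a factor $O(\log\log n)$ of a submodular game, and that this order is attained when $\beta\ge48$. The double logarithm is that of the Erd\H{o}s--Sauer problem on regular subgraphs \cite{JanzSuda23,PybeRodl95}.

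Section \ref{sec:prel} fixes the notation. Section \ref{sec:flags} isolates a configuration that forces inefficiency. Section \ref{sec:exact} realizes it in a game with an exact PMAS, and Section \ref{sec:setcover} realizes it in a set cover game. Vertex cover games are treated in Section \ref{sec:vertexcover}, and Section \ref{sec:end} lists some open questions.

\section{Preliminaries}
\label{sec:prel}

We recall the notions that we need from cooperative games and mechanism design, and then define the covering games.

\subsection{Cooperative games}

A \emph{game} $\Gamma=(N,\gamma)$ has a finite set $N$ of players and a cost function $\gamma:2^N\to\mathbb{R}_+$ with $\gamma(\emptyset)=0$. It is \emph{monotonic} if $\gamma$ is nondecreasing. A function $f$ on $2^N$ is \emph{submodular} if $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$ for all $S,T$. The \emph{distance from submodularity} $\kappa(\Gamma)$ is the infimum of the numbers $\kappa\ge1$ such that $f\le\gamma\le\kappa f$ for some nondecreasing submodular $f$ with $f(\emptyset)=0$.

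A \emph{scheme} is a nonnegative vector $\ba=(a_{S,i})_{S\subseteq N,\,i\in S}$ with $a_{S,i}\ge a_{T,i}$ whenever $i\in S\subseteq T$. For $T\subseteq S$, write $a_S(T)=\sum_{i\in T}a_{S,i}$. For $\beta\ge1$, a scheme is \emph{$\beta$-budget-balanced}, or a \emph{$\beta$-PMAS}, if
\[
\gamma(S)/\beta\le a_S(S)\le\gamma(S)\qquad\text{for all }S\subseteq N.
\]
In that case $a_S(T)\le a_T(T)\le\gamma(T)$ for $T\subseteq S$. A \emph{PMAS} is a $1$-PMAS. If $f$ is nondecreasing and submodular with $f(\emptyset)=0$, then charging each player its marginal cost in a fixed order of $N$ gives a PMAS for $(N,f)$ \cite{Spru90}.

For an ordered coalition $T=(i_1,\dots,i_t)$, let $T_j=\{i_1,\dots,i_j\}$ and
\[
\sigma_{\ba}(T)=\sum_{j=1}^t a_{T_j,i_j}.
\]
Note that $a_T(T)\le\sigma_{\ba}(T)$. The largest value of $\sigma_{\ba}(T)/\gamma(T)$ is known as the \emph{summability} of $\ba$ \cite{RougSund09}.

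\subsection{Moulin mechanisms}

Given values $v\in\mathbb{R}_+^N$, the \emph{Moulin mechanism} of a scheme $\ba$ starts with $Q=N$ and repeatedly removes a player $i\in Q$ with $v_i<a_{Q,i}$. It serves the final set $Q$ at the prices $a_{Q,i}$. This set is the largest coalition in which every player can afford its share. All mechanisms in this paper are deterministic.

Write $v(S)=\sum_{i\in S}v_i$. The \emph{social cost} of $S$ is $\pi(S)=\gamma(S)+v(N\setminus S)$. The \emph{ratio} $\rho(\ba)\in[1,\infty]$ is the infimum of the numbers $\rho\ge1$ such that $\pi(Q)\le\rho\min_S\pi(S)$ for all $v$. We define $\rho_k(\ba)$ in the same way, using only vectors $v$ with at most $k$ positive entries. Thus $\rho_k(\ba)\le\rho(\ba)$.

The next two lemmas are forms of the relation between summability and efficiency due to Roughgarden and Sundararajan \cite{RougSund09}. We include proofs because we allow zero shares and, in the second lemma, overcharging.

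\begin{lemma}
\label{lem:upper}
Let $\ba$ be a $\beta$-PMAS for a monotonic game. If $\sigma_{\ba}(T)\le\alpha\gamma(T)$ for all ordered coalitions $T$ with $|T|\le k$, then $\rho_k(\ba)\le\alpha+\beta$.
\end{lemma}

\begin{proof}
Let $T$ minimize $\pi$. We may assume that its players have positive values, so $|T|\le k$. We have
$\gamma(Q)\le\beta a_Q(Q\cap T)+\beta a_Q(Q\setminus T)\le\beta\gamma(T)+\beta v(Q\setminus T)$.
Listing $T\setminus Q$ in the reverse order of removal gives $v(T\setminus Q)\le\sigma_{\ba}(T\setminus Q)\le\alpha\gamma(T)$. Hence $\pi(Q)\le(\alpha+\beta)\gamma(T)+\beta v(N\setminus T)$.
\end{proof}

If $\ba$ is a PMAS for a monotonic game, then each term of $\sigma_{\ba}(T)$ is at most $\gamma(T)$. Therefore the $\beta$-PMAS $\ba/\beta$ satisfies
\begin{equation}
\label{eq:trivial}
\rho_k(\ba/\beta)\le\beta+k/\beta.
\end{equation}

\begin{lemma}
\label{lem:closure}
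For every scheme $\ba$ of a monotonic game, there is a scheme $\ba'$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\ba$ is a $\beta$-PMAS, then so is $\ba'$.
\item If $\rho_k(\ba)<\infty$, then $\sigma_{\ba'}(T)\le\rho_k(\ba)\gamma(T)$ for all ordered coalitions $T$ with $|T|\le k$.
\item If $\rho(\ba)<\infty$, then $\gamma(S)\le\rho(\ba)\,a'_S(S)$ for all $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $T\supseteq S$ with $a_T(T\setminus S)=0$ are closed under union. Let $\overline S$ be the largest of them, and put $a'_{S,i}=a_{\overline S,i}$. If $S\subseteq S'$, then the players of $\overline S\setminus S'$ have share zero in $\overline S\cup S'$, so $\overline S\subseteq\overline{S'}$. Hence $\ba'$ is a scheme. Since $a_{\overline S}(\overline S)=a'_S(S)\le a_S(S)$ and $\gamma(\overline S)\ge\gamma(S)$, we obtain (i).

For (ii), let $0<\varepsilon<1$. Give $i_j$ the value $(1-\varepsilon)a'_{T_j,i_j}$, and give all players outside $T$ the value $0$. Suppose that a player of positive value is served, and let $i_j$ be the last such player. The players of $Q\setminus T_j$ have share zero in $Q$, and hence in $Q\cup T_j$. Thus $Q\subseteq\overline{T_j}$ and $a_{Q,i_j}\ge a'_{T_j,i_j}>v_{i_j}$, a contradiction. So $\pi(Q)\ge(1-\varepsilon)\sigma_{\ba'}(T)$, whereas $\pi(T)=\gamma(T)$. Now let $\varepsilon\to0$.

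For (iii), give each $i\in S$ the value $a'_{S,i}$ and all other players the value $0$. Then $Q\supseteq\overline S$, so $\pi(Q)\ge\gamma(S)$, whereas $\pi(\emptyset)=a'_S(S)$.
\end{proof}

\subsection{Covering games}

In a \emph{set cover game}, certain subsets of $N$ are available at given costs, and $\gamma(S)$ is the least total cost of a family of them that covers $S$. In the \emph{vertex cover game} $\Gamma_G$ on a simple unweighted graph $G$ \cite{DengIbar99}, the players are the edges, and $\gamma(S)$ is the least number of vertices meeting every edge of $S$. Both kinds of games are monotonic. The following theorem is used only in Section \ref{sec:vertexcover}.

\begin{lemma}[Janzer and Sudakov \cite{JanzSuda23}]
\label{lem:JS}
For every positive integer $r$, there is a constant $c_r$ such that every graph on $n\ge3$ vertices without an $r$-regular subgraph has average degree at most $c_r\log\log n$.
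\end{lemma}

\section{An obstruction on the flags of a set system}
\label{sec:flags}

A \emph{$(k,\ell)$-system} consists of a finite set $P$ of \emph{points} and a family $\cL$ of subsets of $P$ called \emph{lines}, such that every point lies on $k$ lines and every line has $\ell$ points. We fix an arbitrary linear order $\prec$ on $\cL$. The players are the \emph{flags}, that is, the pairs $(p,L)$ with $p\in L\in\cL$. For a point $p$ and a line $L$, define
\[
R_p=\{(p,L'):p\in L'\},\qquad
H_L=\{(p,L'):p\in L\cap L',\ L'\prec L\},\qquad
M_L=\{(p,L):p\in L\}.
\]
We call these coalitions a \emph{row}, a \emph{hub} and a \emph{frontier}. Each row is ordered by $\prec$. The hub $H_L$ consists of an initial segment of each of $\ell$ rows, and the frontier $M_L$ consists of the next player in each of these rows.

For a coalition $S$, let $X(S)=\{p:S\cap R_p\ne\emptyset\}$. For $p\in X(S)$, the last player of $S\cap R_p$ is called a \emph{top} player of $S$.

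Suppose that hubs are cheap and frontiers are expensive. Then the players of a frontier have to pay even when all their predecessors in their rows are present. If rows are cheap as well, this makes the summability large.

\begin{lemma}
\label{lem:flags}
Let $\Gamma$ be a monotonic game on the flags of a $(k,\ell)$-system. Let $A,B,C$ be positive numbers with $\gamma(R_p)\le A$, $\gamma(H_L)\le B$ and $\gamma(M_L)\ge C$ for all $p$ and $L$. Put $\Lambda=C/(B+\ell A/k)$. Then
\begin{enumerate}[label={\rm(\roman*)}]
\item $\kappa(\Gamma)\ge\Lambda$;
\item $\rho(\ba)\ge\sqrt\Lambda$ for every scheme $\ba$;
\item $\displaystyle\rho_k(\ba)\ge\frac{k}{\ell A}\Big(\frac C\beta-B\Big)$ for every $\beta$-PMAS $\ba$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_{p,L}=\{(p,L')\in R_p:L'\preceq L\}$ and $U_L=H_L\cup M_L$. For $p\in L$, the set $I_{p,L}\setminus\{(p,L)\}$ is contained in $H_L$. Counting flags gives $|\cL|=k|P|/\ell$.

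Let $f$ be submodular with $f(\emptyset)=0$ and $f\le\gamma\le\kappa f$. Then
\[
\frac C\kappa\le f(U_L)\le B+\sum_{p\in L}\Big(f(I_{p,L})-f\big(I_{p,L}\setminus\{(p,L)\}\big)\Big).
\]
When we sum over $L$, the differences telescope to $\sum_pf(R_p)\le A|P|$. Thus $C/\kappa\le B+\ell A/k$, which is (i).

Next let $\bb$ be a $\beta$-PMAS. We have
\[
\frac C\beta\le b_{U_L}(H_L)+b_{U_L}(M_L)\le B+\sum_{p\in L}b_{I_{p,L},(p,L)}.
\]
Summing over $L$ gives
\begin{equation}
\label{eq:row}
\max_{p\in P}\sigma_{\bb}(R_p)\ge\frac k\ell\Big(\frac C\beta-B\Big).
\end{equation}
Taking $\bb$ to be the scheme $\ba'$ of Lemma \ref{lem:closure} proves (iii).

For (ii), assume that $\rho=\rho(\ba)$ is finite and let $\bb=\ba'/\rho$. Lemma \ref{lem:closure} gives $\gamma(S)/\rho^2\le b_S(S)\le\sigma_{\bb}(S)\le\gamma(S)$ for every ordered coalition $S$. So $\bb$ is a $\rho^2$-PMAS, and \eqref{eq:row} yields $A\ge(k/\ell)(C/\rho^2-B)$.
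\end{proof}

\section{A population monotonic game without efficient mechanisms}
\label{sec:exact}

Throughout this section $k$ is sufficiently large, and $q$ is a prime with $k^2\le q\le2k^2$. Let $P=\mathbb{F}_q^2$, and let $\cL$ consist of $k$ parallel classes of affine lines. This is a $(k,q)$-system with $m=kq$ lines and $kq^2$ flags, and two distinct lines share at most one point.

The plan is to charge a top player $(p,L)$ unless a later line through $p$ has been paid for. The difficulty is that one new player may complete the payment for many lines. Many charges would then disappear at once, and the total would not be monotonic. We therefore buy lines fractionally, in such a way that the charges lost at each step are bounded by the increase of a submodular function.

For $y\in\mathbb{R}_+^{\cL}$, write $|y|=\sum_Ly_L$ and $y(p)=\sum_{L\ni p}y_L$. Put $\lambda=8\sqrt q$ and $\varphi(t)=t\ln(mt)-t+1/m$, with $\varphi(0)=1/m$. For $X\subseteq P$, define
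\begin{align*}
\Phi_X(y)&=\lambda\sum_{L\in\cL}\varphi(y_L)-\frac{(|y|-1)^2}{2}+\sum_{p\in X}\Big(e^{-y(p)}+\frac1q\Big),\\
g(X)&=\min\big\{\Phi_X(y):y\ge0,\ |y|\le\lambda/2\big\}.
\end{align*}
This is a fractional covering problem with an entropy term, a device familiar from online algorithms \cite{BuchChen14}. The quadratic term cancels the competition between intersecting lines. It plays a role similar to the overlap correction in the matroids of Balcan and Harvey \cite{BalcHarv18}.

For feasible $y$, Jensen's inequality gives
\[
\sum_L\varphi(y_L)\ge|y|\ln|y|-|y|+1\ge\frac{(|y|-1)^2}{\lambda}.
\]
The second step holds because $t\ln t-t+1$ and its derivative vanish at $1$, and its second derivative is at least $2/\lambda$ on $(0,\lambda/2]$. Hence $\Phi_X(y)\ge(|y|-1)^2/2$. Taking $y\equiv1/m$ shows that $g(\emptyset)=0$ and $g(\{p\})\le2$. The function $g$ is clearly nondecreasing.

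Call $X$ \emph{light} if $g(X)<q$. Subsets of light sets are light, and every minimizer $y$ for a light set satisfies
\begin{equation}
\label{eq:norm}
|y|\le1+\sqrt{2q}\le\lambda/4.
\end{equation}
The next proof is a lattice argument in the manner of Topkis \cite{Topk78}. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

\begin{lemma}
\label{lem:lattice}
The function $\hat g=\min\{g,q\}$ is nondecreasing and submodular. Every light set $X$ has a coordinatewise least minimizer $y^X$, and $y^X\le y^{X'}$ whenever $X\subseteq X'$ are light.
\end{lemma}

\begin{proof}
Let $X,X'\subseteq P$. The first sum in $\Phi_{X\cap X'}$ is separable. The rest is smooth, and its mixed derivative with respect to $y_L$ and $y_{L'}$, for $L\ne L'$, equals
\[
-1+\sum_{p\in X\cap X'\cap L\cap L'}e^{-y(p)}\le0.
\]
Hence $\Phi_{X\cap X'}(y\wedge y')+\Phi_{X\cap X'}(y\vee y')\le\Phi_{X\cap X'}(y)+\Phi_{X\cap X'}(y')$ for all $y,y'\ge0$. The term of a point in $X\setminus X'$ or $X'\setminus X$ is nonincreasing in $y$. Adding these terms gives
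\begin{equation}
\label{eq:lattice}
\Phi_{X\cap X'}(y\wedge y')+\Phi_{X\cup X'}(y\vee y')\le\Phi_X(y)+\Phi_{X'}(y').
\end{equation}

Suppose that $X$ and $X'$ are light, with minimizers $y$ and $y'$. By \eqref{eq:norm}, both $y\wedge y'$ and $y\vee y'$ are feasible. So \eqref{eq:lattice} gives $\hat g(X\cap X')+\hat g(X\cup X')\le\hat g(X)+\hat g(X')$. If one of the sets, say $X$, is not light, then the same inequality follows from $\hat g(X\cup X')=\hat g(X)$ and $\hat g(X\cap X')\le\hat g(X')$.

If $X\subseteq X'$ are light, then \eqref{eq:lattice} also shows that $y\wedge y'$ is a minimizer for $X$. Let $y^X$ be a minimizer for $X$ with $|y^X|$ smallest. Then $y^X\wedge y'=y^X$ for every minimizer $y'$ of every light $X'\supseteq X$, including $X'=X$.
\end{proof}

\begin{lemma}
\label{lem:stability}
Let $X$ be light and let $y=y^X$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $y_L<1$, then $|X\cap L|\le6\lambda\ln q$.
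\item If $z\notin X$ and $X'=X\cup\{z\}$ is light, then
$\displaystyle|y^{X'}|-|y|\le\frac{4\ln q}{3\lambda}\big(g(X')-g(X)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, the constraint $|y|\le\lambda/2$ is not tight. Since $\varphi'(t)\to-\infty$ as $t\to0$, all coordinates of $y$ are positive. Thus the gradient of $\Phi_X$ vanishes at $y$, that is,
\begin{equation}
\label{eq:foc}
\lambda\ln(my_L)=|y|-1+\sum_{p\in X\cap L}e^{-y(p)}\qquad\text{for all }L\in\cL.
\end{equation}
Every line other than $L$ meets $L$ at most once, so
\begin{equation}
\label{eq:cross}
\sum_{p\in L}\big(y(p)-y_L\big)\le|y|.
\end{equation}

If $y_L<1$, then $e^{-y(p)}\ge e^{-1}\big(1-(y(p)-y_L)\big)$ for $p\in L$. Now \eqref{eq:foc} and \eqref{eq:cross} give
\[
\lambda\ln m\ge|y|-1+\frac{|X\cap L|-|y|}{e}\ge\frac{|X\cap L|}{e}-1.
\]
As $m\le q^2$, we obtain $|X\cap L|\le e(2\lambda\ln q+1)\le6\lambda\ln q$. This proves (i).

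For (ii), write $y'=y^{X'}$, $\Delta=|y'|-|y|$ and $t=y'(z)$. By Lemma \ref{lem:lattice}, $y'\ge y$. Subtracting \eqref{eq:foc} from the same equation for $X'$ gives
\[
\lambda\ln(y'_L/y_L)\le
\begin{cases}
\Delta+e^{-t}&\text{if }z\in L,\\
\Delta&\text{otherwise.}
\end{cases}
\]
Multiply by $y'_L$, sum over $L$, and use $y'_L-y_L\le y'_L\ln(y'_L/y_L)$. The result is $\lambda\Delta\le|y'|\Delta+te^{-t}$, so $\Delta\le4te^{-t}/(3\lambda)$ by \eqref{eq:norm}. On the other hand,
\[
g(X')-g(X)\ge\Phi_{X'}(y')-\Phi_X(y')=e^{-t}+\frac1q\ge\frac{te^{-t}}{\ln q}.
\]
The last inequality is clear for $t\le\ln q$, and for $t>\ln q$ it follows from $te^{-t}\le(\ln q)/q$.
\end{proof}

We now pass from points to flags. For a coalition $S$, write $g(S)=g(X(S))$ and $\hat g(S)=\hat g(X(S))$, and call $S$ light if $X(S)$ is light. Since $X(S\cup T)=X(S)\cup X(T)$ and $X(S\cap T)\subseteq X(S)\cap X(T)$, the function $\hat g$ is nondecreasing and submodular on coalitions. For a light coalition $S$ and a player $i=(p,L)\in S$, define
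\[
w_{S,i}=
\begin{cases}
\max\Big\{0,\ 1-\sum_{L'\ni p,\ L'\succ L}y^{X(S)}_{L'}\Big\}&\text{if $i$ is a top player of $S$,}\\[1mm]
0&\text{otherwise.}
\end{cases}
\]
A player of $S$ that is not a top player is not a top player of any larger coalition. Together with Lemma \ref{lem:lattice}, this shows that $w_{S,i}\ge w_{T,i}$ whenever $i\in S\subseteq T$ and $T$ is light. Put
\[
\theta=8\ln^2q,\qquad W(S)=\sum_{i\in S}w_{S,i},\qquad F(S)=W(S)+\theta g(S).
\]

\begin{lemma}
\label{lem:F}
The function $F$ is nondecreasing on light coalitions.
\end{lemma}

\begin{proof}
Let $S'=S\cup\{i\}$ be light, and write $X=X(S)$, $y=y^X$ and $y'=y^{X(S')}$. If $X(S')=X$, then $y'=y$, and in each row the top player either stays or is replaced by a later one. So $W(S')\ge W(S)$.

Otherwise $i$ occupies a new point, and every top player of $S$ is a top player of $S'$. Let $j=(p,L_0)$ be a top player with $w_{S,j}>0$. Every line $L\succ L_0$ through $p$ has $y_L<1$, so
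\[
w_{S,j}-w_{S',j}\le\sum_{L\ni p,\ y_L<1}(y'_L-y_L).
\]
Summing over these players and applying both parts of Lemma \ref{lem:stability}, we get
\[
W(S)-W(S')\le\sum_{L:\,y_L<1}|X\cap L|\,(y'_L-y_L)\le6\lambda\ln q\,\big(|y'|-|y|\big)\le\theta\big(g(S')-g(S)\big).\qedhere
\]
\end{proof}

It remains to phase out the charges $w_{S,i}$ as $g(S)$ approaches $q$. Define the game $\Gamma_k$ on the flags by
\begin{equation}
\label{eq:game}
\gamma(S)=
\begin{cases}
\displaystyle(\theta+1)g(S)+\frac{q-g(S)}{q+F(S)}\,W(S)&\text{if $S$ is light,}\\[3mm]
(\theta+1)q&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:game}
The game $\Gamma_k$ admits a PMAS and is monotonic.
\end{lemma}

\begin{proof}
Let $\bb$ be a PMAS for the nondecreasing submodular function $(\theta+1)\hat g$. Set
\[
a_{S,i}=b_{S,i}+\frac{q-g(S)}{q+F(S)}\,w_{S,i}
\]
if $S$ is light, and $a_{S,i}=b_{S,i}$ otherwise. Then $a_S(S)=\gamma(S)$. On light coalitions the fraction is positive, and it is nonincreasing by Lemma \ref{lem:F}. Since $w_{S,i}$ is nonnegative and nonincreasing too, $\ba$ is a PMAS.

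Now let $S\subseteq S'$. If $S$ is not light, then $\gamma(S')=\gamma(S)$. For light $S$, put
\[
u(S)=\frac{W(S)}{q+F(S)}=1-\frac{q+\theta g(S)}{q+F(S)}\in[0,1],
\]
so that $\gamma(S)=(\theta+1)g(S)+(q-g(S))u(S)\le(\theta+1)q$. This settles the case in which $S'$ is not light. If $S'$ is light, let $\delta=g(S')-g(S)$. Since $F(S')\ge F(S)\ge0$, we have $u(S')\ge u(S)-\theta\delta/q$. Therefore
\[
(q-g(S'))u(S')\ge(q-g(S'))u(S)-\theta\delta\ge(q-g(S))u(S)-(\theta+1)\delta,
\]
and $\gamma(S')\ge\gamma(S)$.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every sufficiently large $k$, the game $\Gamma_k$ has between $k^5$ and $4k^5$ players, is monotonic and admits a PMAS. Moreover, with absolute implied constants,
\begin{enumerate}[label={\rm(\roman*)}]
\item $\kappa(\Gamma_k)=\Omega(k/\log^4k)$;
\item $\rho(\ba)=\Omega(\sqrt k/\log^2k)$ for every scheme $\ba$;
\item $\rho_k(\ba)=\Omega\big(k/(\beta\log^2k)\big)$ for every $\beta$-PMAS $\ba$ with $1\le\beta\le\sqrt k$.
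\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:flags} and \ref{lem:game}, it suffices to estimate the costs of rows, hubs and frontiers.

A row has $g(R_p)\le2$ and $W(R_p)\le1$. Hence $\gamma(R_p)\le2\theta+3=O(\log^2k)$.

Fix a line $L$. Evaluating $\Phi_L$ at the feasible vector with $y_L=\ln q$ and all other coordinates equal to $1/m$ gives
\[
g(L)\le\lambda\ln q\cdot\ln(m\ln q)+2=O(k\log^2k).
\]
In particular $L$ is light, and so are $H_L$ and $M_L$.

Let $X=X(H_L)\subseteq L$. Every player $(p,L')$ of $H_L$ has $p\in L$ and $L\succ L'$. So $W(H_L)=0$ if $y^X_L\ge1$. Otherwise $W(H_L)\le|X|\le6\lambda\ln q$ by Lemma \ref{lem:stability}(i). In both cases,
\[
\gamma(H_L)\le(\theta+1)g(L)+6\lambda\ln q=O(k\log^4k).
\]

All $q$ players of $M_L$ are top players, and $X(M_L)=L$. By \eqref{eq:norm} and \eqref{eq:cross}, we have $q-2\sqrt q\le W(M_L)\le q$. Since $\theta g(L)=o(q)$, formula \eqref{eq:game} gives $\gamma(M_L)\ge(1/2-o(1))q\ge q/3$.

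Apply Lemma \ref{lem:flags} with $\ell=q$, $A=O(\log^2k)$, $B=O(k\log^4k)$ and $C=q/3$. Then $\Lambda=\Omega(k/\log^4k)$, which gives (i) and (ii). For $\beta\le\sqrt k$ we have $C/\beta-B\ge q/(6\beta)$, which gives (iii).
\end{proof}

Together with \eqref{eq:trivial}, the theorem determines what population monotonicity guarantees in terms of $k$, up to a logarithmic factor.

\begin{corollary}
Let $k$ be sufficiently large and let $1\le\beta\le\sqrt k$. Every monotonic game with a PMAS has a $\beta$-PMAS $\ba$ with $\rho_k(\ba)\le2k/\beta$. This bound cannot be improved by more than a factor $O(\log^2k)$, even for games with at most $4k^5$ players.
\end{corollary}

\section{Integral schemes for set cover games}
\label{sec:setcover}

If a constant fraction of the cost may go unrecovered, the obstruction occurs in a set cover game of polynomial size, with shares in $\{0,1\}$. As in \cite{BalcHarv18}, we use a set system with strong expansion. Let $k$ be sufficiently large and put $h=\lceil\log_2(3k^3)\rceil$.

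\begin{lemma}
\label{lem:expander}
There is a $(k,k)$-system with $k^3$ points in which, for every $s\le k+1$, any $s$ lines cover at least $s(k-h)$ points.
\end{lemma}

\begin{proof}
Take $k$ independent uniformly random permutations of $k^3$ points, and cut each into blocks of size $k$. The $k^3$ blocks are the lines. Fix $s\le k+1$ blocks and expose their points one at a time. Each exposed point is uniform among at least $k^3-sk\ge k^3/2$ candidates. Its conditional probability of repeating an earlier point is therefore at most $2sk/k^3\le4/k$. The probability of at least $hs$ repetitions is at most
\[
\binom{sk}{hs}\Big(\frac4k\Big)^{hs}\le\Big(\frac{4e}{h}\Big)^{hs}\le2^{-hs}\le(3k^3)^{-s}.
\]
There are at most $k^{3s}$ choices of blocks, and $\sum_{s\ge1}3^{-s}<1$.
\end{proof}

\begin{theorem}
\label{thm:setcover}
For every sufficiently large $k$, there is a weighted set cover game $\Gamma$ with $k^4$ players and at most $2k^3+1$ sets that admits an integral $3$-PMAS and has the following properties:
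\begin{enumerate}[label={\rm(\roman*)}]
\item $\kappa(\Gamma)\ge k/(2h+1)$;
\item $\rho(\ba)\ge\sqrt{k/(2h+1)}$ for every scheme $\ba$;
\item $\rho_k(\ba)\ge k/\beta-2h$ for every $\beta$-PMAS $\ba$.
\end{enumerate}
\end{theorem}

\begin{proof}
The players are the flags of the system in Lemma \ref{lem:expander}. The available sets are the rows at cost $1$, the hubs at cost $2h$, and $N$ at cost $k$. Two lines share at most $2h$ points, and $H_L\cap M_L=\emptyset$. So no available set contains more players of $M_L$ than its cost, and $\gamma(M_L)=k$. Lemma \ref{lem:flags} with $\ell=C=k$, $A=1$ and $B=2h$ gives (i)--(iii).

To construct the $3$-PMAS, fix a linear order on the points. Let $S_{<p}$ be the set of players of $S$ whose point precedes $p$. A player $(p,L)\in S$ is \emph{charged} if
\begin{enumerate}[label={\rm(\alph*)}]
\item it is a top player of $S$;
\item no line $L'\succ L$ through $p$ contains $2h$ points of $X(S)$ that precede $p$;
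\item $\gamma(S_{<p})<k$.
\end{enumerate}
Charged players pay $1$ and the others pay $0$. A condition that fails for $S$ fails for every larger coalition, so this is a scheme. Fix $S$, and let $Z$ be the set of points of its charged players. The total payment is $|Z|$.

We first show that $|Z|\le\gamma(S)$. By (a), a row contains at most one charged player. By (b), the point of a charged player in $H_L$ is among the first $2h$ points of $X(S)\cap L$, so a hub contains at most $2h$ charged players. If $p$ is the last point of $Z$, then (c) shows that $S_{<p}$ is covered by rows and hubs of total cost at most $k-1$. Hence $|Z|\le k$. Thus no available set contains more charged players than its cost, and $|Z|\le\gamma(S)$ follows.

We next show that $\gamma(S)\le3|Z|$. Let $S'$ consist of the players of $S$ that satisfy (c). Either $S'=S$, or $S'=S_{<p}$ for a point $p$ with $\gamma(S_{<p})=k$. In both cases $\gamma(S')=\gamma(S)$. At each $p\in X(S')\setminus Z$, the top player violates (b). Choose a line that witnesses this violation. The hub of that line covers $S\cap R_p$.

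Scan the points in order, and let $L_1,\dots,L_s$ be the distinct witnesses in the order of their first use. Suppose that $L_j$ is first used at $p$. It contains $2h$ points of $X(S')$ that precede $p$, and each of them lies in $Z$ or on its own witness. So $L_j$ has at least $2h$ points in $Z\cup L_1\cup\dots\cup L_{j-1}$. For $j\le\min\{s,k+1\}$, Lemma \ref{lem:expander} now gives
\[
j(k-h)\le|L_1\cup\dots\cup L_j|\le|Z|+j(k-2h),
\]
that is, $jh\le|Z|$. Since $|Z|\le k$, it follows that $s\le k$ and $sh\le|Z|$. The rows of $Z$ and the hubs of the witnesses cover $S'$ at cost $|Z|+2hs\le3|Z|$.
\end{proof}

\section{Vertex cover games and regular subgraphs}
\label{sec:vertexcover}

In this section $n$ denotes the number of vertices. We show that in a vertex cover game with an $O(1)$-PMAS, the distance from submodularity can be unbounded but grows very slowly. The first lemma adapts the probabilistic argument of Immorlica, Mahdian and Mirrokni \cite{ImmoMahd08} from complete graphs to regular graphs.

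\begin{lemma}
\label{lem:regular}
If $\Gamma_G$ admits a $\beta$-PMAS and $G$ has an $r$-regular subgraph with $r\ge1$, then $r\le36\beta^2$.
\end{lemma}

\begin{proof}
By restricting the scheme $\ba$, we may assume that $G$ is $r$-regular on $n$ vertices. Put each vertex in a set $Z$ independently with probability $1/\sqrt r$. For an ordered pair $(u,v)$ of adjacent vertices, let $T_{uv}$ consist of $uv$ and the edges from $u$ to $Z$, and let $x_{uv}=\mathbb{E}[a_{T_{uv},uv}]$. The set $T_{uv}$ is independent of the event $v\in Z$. On that event it is the star of all edges from $u$ to $Z$, whose shares sum to at most $1$. Hence $\sum_vx_{uv}\le\sqrt r$ for every $u$.

By Vizing's theorem, the edges can be partitioned into $r+1$ possibly empty matchings. Choose one of them, $M$, uniformly and independently of $Z$. Let $S$ consist of $M$ and all edges meeting $Z$. The edges meeting $Z$ pay at most $|Z|$ in total, and $T_{uv},T_{vu}\subseteq S$ for $uv\in M$. Thus
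\[
\mathbb{E}[a_S(S)]\le\frac n{\sqrt r}+\frac{n\sqrt r}{2(r+1)}\le\frac{3n}{2\sqrt r},
\qquad
\mathbb{E}[\gamma(S)]\ge\mathbb{E}|M|=\frac{nr}{2(r+1)}\ge\frac n4.
\]
It follows that $\sqrt r\le6\beta$.
\end{proof}

For the lower bound we use the random graph of Pyber, R\"odl and Szemer\'edi \cite{PybeRodl95}, and verify the two properties that we need. Let $d\ge1$, $D_1=32d$, $D_{j+1}=D_j^3$ and $n_0=D_{d+1}$. Take disjoint vertex sets $U,V_1,\dots,V_d$ with $|U|=n_0$ and $|V_j|=n_0/D_j$. We call $V_1,\dots,V_d$ the \emph{parts}. Their sizes are multiples of $8$, decrease by a factor of at least $2$ at each step, and sum to at most $n_0$.

\begin{lemma}
\label{lem:PRS}
There is a bipartite graph $G_d$ between $U$ and $V_1\cup\dots\cup V_d$ in which every $u\in U$ has exactly one edge $e_{u,j}$ to each part $V_j$, and the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $1\le s\le n_0$. If $X\subseteq U$, $Y$ lies in the union of the parts of size at least $s/24$, and $|X|,|Y|\le s$, then fewer than $6s$ edges join $X$ to $Y$.
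\item For each $j$, any $|V_j|/8$ vertices of $V_j$ have fewer than $n_0/2$ neighbors in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the end of each $e_{u,j}$ in $V_j$ uniformly and independently. Recall that a sum of independent indicator variables with mean at most $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$.

Fix $s$, and call $V_j$ \emph{large} if $|V_j|\ge\sqrt{n_0s}$. A part of size at least $s/24$ that is not large satisfies $\sqrt{n_0/s}<D_j\le24n_0/s$. Since $D_{j+1}\ge32D_j^2$, there is at most one such part, and it receives at most $s$ edges from $X$. The expected number of edges from $X$ to the vertices of $Y$ in large parts is at most $s\sqrt{s/n_0}$. There are at most $(en_0/s)^{2s}$ pairs $(X,Y)$. So the probability that this number reaches $5s$ for some pair is at most
\[
\Big(\frac{en_0}s\Big)^{2s}\Big(\frac e5\sqrt{\frac s{n_0}}\Big)^{5s}\le\Big(\frac{e^7}{5^5}\Big)^s\le0.36^s.
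\]
Hence (i) fails with probability less than $0.6$. Property (ii) fails with probability at most $d\,2^{n_0/32}(e/4)^{n_0/2}<0.1$.
\end{proof}

\begin{lemma}
\label{lem:Gd}
The vertex cover game on $G_d$ admits a $48$-PMAS, and $\kappa(\Gamma_{G_d})\ge d/3$.
\end{lemma}

\begin{proof}
Call $e_{u,j}\in S$ \emph{leading} if $S$ contains fewer than six of the edges $e_{u,1},\dots,e_{u,j-1}$. A leading edge $uv$ with $u\in U$ pays $\min\{1/6,1/\deg_S(v)\}$, and all other edges pay $0$. This is a scheme. The shares at any vertex sum to at most $1$, so the total payment is at most $\gamma(S)$.

Let $t=\gamma(S)\ge1$. Obtain $S'$ by deleting the edges that meet parts of size less than $t/4$. These parts have fewer than $t/2$ vertices altogether, so $\gamma(S')\ge t/2$. They are the last parts, so the deletion does not affect which of the other edges are leading or what they pay.

Let $Y$ be the set of ends outside $U$ of the leading edges of $S'$, and let $s=|Y|\ge1$. Choosing one leading edge at each vertex of $Y$ gives $s$ edges of maximum degree at most $6$. Hence $s\le6t$, and $Y$ lies in parts of size at least $t/4\ge s/24$.

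Let $X\subseteq U$ be the set of vertices incident to a nonleading edge of $S'$. Each of them has six leading edges into $Y$. If $|X|\ge s$, then $s$ of these vertices violate Lemma \ref{lem:PRS}(i). So $|X|<s$, and fewer than $6s$ edges join $X$ to $Y$. Since $X\cup Y$ covers $S'$, we have $t\le4s$. If $v\in Y$ meets $b_v$ nonleading edges, then its edges pay at least $\min\{1/6,1/(1+b_v)\}\ge1/(6+b_v)$ in total. As $\sum_{v\in Y}b_v<6s$, convexity shows that the total payment is at least $s/12\ge t/48$.

Now let $f$ be nondecreasing and submodular, with $f(\emptyset)=0$ and $f\le\gamma\le\kappa f$. Put
\[
\delta_{u,j}=f(\{e_{u,j},\dots,e_{u,d}\})-f(\{e_{u,j+1},\dots,e_{u,d}\})\ge0.
\]
For each $u$ we have $\sum_j\delta_{u,j}\le1$. So for some $j$, at least $n_0/2$ vertices $u$ satisfy $\delta_{u,j}\le2/d$. By Lemma \ref{lem:PRS}(ii), their edges to $V_j$ contain a matching $M$ of size $|V_j|/8$. Let $H$ be the set of edges meeting $V_{j+1}\cup\dots\cup V_d$. Then $\gamma(H)\le2|V_j|/D_j^2\le|M|/d$. Submodularity gives
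\[
\frac{|M|}\kappa\le f(M\cup H)\le f(H)+\frac{2|M|}d\le\frac{3|M|}d.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:vertexcover}
Fix $\beta\ge1$, and let $n$ be sufficiently large. If the vertex cover game on an $n$-vertex graph $G$ admits a $\beta$-PMAS, then $\kappa(\Gamma_G)=O_\beta(\log\log n)$, and $\Gamma_G$ admits an $O_\beta(\log\log n)$-PMAS $\ba$ with $\rho(\ba)\le\ln n+O_\beta(\log\log n)$. If $\beta\ge48$, then some such graph satisfies $\kappa(\Gamma_G)=\Omega(\log\log n)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:regular}, $G$ has no $r$-regular subgraph for $r=\lfloor36\beta^2\rfloor+1$. By Lemma \ref{lem:JS}, there is an integer $d=O_\beta(\log\log n)$ such that every subgraph of $G$ has a vertex of degree at most $d$. Removing such vertices one at a time gives an orientation of $G$ with out-degrees at most $d$.

Let $c(S)$ be the number of distinct heads of the edges in $S$. The function $c$ is nondecreasing and submodular. The heads cover $S$, and the edges at a single vertex have at most $d+1$ distinct heads. Hence $\gamma\le c\le(d+1)\gamma$, and $\kappa(\Gamma_G)\le d+1$.

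For each head, divide the amount $1/(d+1)$ equally among the edges of $S$ that enter it. This is a $(d+1)$-PMAS $\ba$. In any order of a coalition $T$, the $j$-th edge entering a given head contributes $1/(j(d+1))$ to $\sigma_{\ba}(T)$. Thus
\[
\sigma_{\ba}(T)\le\frac{(1+\ln n)\,c(T)}{d+1}\le(1+\ln n)\gamma(T),
\]
and Lemma \ref{lem:upper} gives $\rho(\ba)\le\ln n+d+2$.

For the last assertion, note that $G_d$ has at most $2(32d)^{3^d}$ vertices. Take the largest $d$ for which this number is at most $n$, so that $d=\Omega(\log\log n)$. Add isolated vertices and apply Lemma \ref{lem:Gd}.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

A monotonic game with an exact PMAS can be polynomially far from submodular, and all of its deterministic Moulin mechanisms can be polynomially inefficient. Summability is therefore a separate requirement in the design of cost shares. For unweighted vertex cover games, by contrast, a scheme with constant budget balance guarantees a Moulin mechanism with logarithmic ratio.

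We have not determined the worst case as a function of the number $n$ of players. A monotonic game with a PMAS satisfies $\gamma(S)=\max_Ta_T(S\cap T)$, so it is a maximum of nonnegative additive functions. Every such function is within a factor $O(\sqrt n)$ of the square root of a nonnegative additive function \cite{BalcCons12}, which is submodular. The exponent of the largest distance from submodularity therefore lies between $1/5$ and $1/2$.

Two further questions remain. The PMAS in Theorem \ref{thm:exact} is fractional, while the integral scheme in Theorem \ref{thm:setcover} is approximate. Can a monotonic game with an exact integral PMAS be polynomially far from submodular? Finally, a vertex cover game with an exact PMAS is defined on a forest \cite{XiaoFang20}, so the orientation argument above gives $\kappa\le2$. For which $\beta$ between $1$ and $48$ does the distance become unbounded?

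\end{document}
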